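\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\artanh}{artanh}

\title[The computational limit under sparse joint shift]
{The computational limit of class prior estimation under sparse joint shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

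\begin{document}

\begin{abstract}
Under sparse joint shift (SJS), the labels and an unknown set of $m$ out of $d$
features change their distribution. A rank condition for sets of $2m$ features
makes the target class priors identifiable from unlabelled data, and a search
through all these sets estimates them at the parametric rate. We determine what
can be achieved without such a search when the features are arbitrarily
dependent. Suppose that the source distribution is known, the importance weights
are bounded, and the rank condition holds with a fixed margin for sets of $km$
features. Then the mean of a single statistic over $n\ge k^4$ target observations
has an error of order at most $1/k+1/\sqrt{k\log n}$. This rate is optimal for
efficient estimation. Improving on it requires $d^{\Omega(m)}$ statistical
queries and, if learning sparse parities with noise is hard, $d^{\Omega_k(m)}$
operations of any algorithm. The threshold $1/k$ persists for binary features.
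In particular, the known identifiability conditions do not make SJS
computationally tractable.
\end{abstract}

\maketitle

\section{Introduction}

Chen et al.~\cite{Chen} proposed \emph{sparse joint shift (SJS)} in order to
estimate the performance of a classifier on an unlabelled target dataset when
both the labels and some of the features have shifted. They proved that the
target distribution is identifiable if the classes can still be told apart after
conditioning on any $2m$ features, where $m$ is the number of shifted features.
Tasche~\cite{Tasche} expressed this requirement as a rank condition for
conditional confusion matrices.

Identifiability leaves open whether the target class priors can be computed. The
estimator for which Chen et al.\ proved a guarantee inspects all sets of $2m$ out
of the $d$ features. Tasche showed that SJS passes from a set of features to its
supersets and suggested exploiting this nesting property to cut down the
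computation. There is indeed room for a short cut, because a class prior is only
one number and might be estimated without ever finding the shifted features.

In this paper, we determine up to constant factors how far any short cut can go.
The answer depends on the size $km$ of the feature sets for which the rank
condition holds. It is given by
\begin{equation}\label{eq:rate}
\eps(k,\tau)\ =\ \frac1k+\frac{1}{\sqrt{k\log(1/\tau)}},
\end{equation}
where $\tau$ is the precision to which target means are available. For a sample
of size $n$, think of $\tau=n^{-1/2}$. Our contributions are the following:
\begin{itemize}
\item For each source distribution that satisfies the rank condition, we
construct one statistic of the features whose target mean is within
$O(\eps(k,\tau))$ of the target class prior, whichever $m$ features have shifted
(Theorem~\ref{th:statistic}). The same holds for the expected value of any
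bounded loss. No independence of the features is assumed.
\item We prove that $d^{m/10}$ adaptively chosen target means are in general no
more useful than this single one (Theorem~\ref{th:main}). In contrast, $d^{2m}$
means reduce the error to $O(\tau)$.
\item We extend the lower bound to arbitrary algorithms by a reduction from
learning sparse parities with noise (Theorem~\ref{th:circuits}). The source
distribution is fixed and completely known, and unlimited effort may be spent on
it in advance. Under the usual rank condition ($k=2$), an error of more than two
percentage points is unavoidable, even with binary features.
\item We show that \eqref{eq:rate} is also the minimax rate, without any
computational restriction, when the target is a mixture of subpopulations with
different sparse shifts (Corollary~\ref{co:mix}).
\end{itemize}

Section~\ref{se:related} reviews earlier work, and Section~\ref{se:setting}
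specifies the problem. Section~\ref{se:analyses} presents the main theorems and
their two ingredients. The estimator is constructed in Section~\ref{se:how}.
Appendix~\ref{se:notation} collects conventions and elementary facts. The longer
proofs are deferred to Appendix~\ref{se:proofs}.

\section{Related work}\label{se:related}

The closest earlier work concerns estimation under invariance assumptions:
\begin{itemize}
\item For prior probability shift, the case $m=0$, the confusion matrix method
(Saerens et al.~\cite{Saerens}, Lipton et al.~\cite{Lipton}) represents each
target prior as the mean of one statistic.
\item For SJS, Chen et al.~\cite[Theorem~3]{Chen} proved a parametric rate for
their exhaustive method SEES-d. They also proposed a convex relaxation, SEES-c,
without such a guarantee. Tasche~\cite{Tasche,Tasche2} derived a conditional
confusion matrix method for a given set of shifted features. Amoukou et
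al.~\cite{Amoukou} recently proposed a further method for estimating and
explaining performance changes. We are not aware of a published computational
lower bound for class prior estimation under SJS.
\item Exponential tilt models (Maity et al.~\cite{Maity}, Cheng et
al.~\cite{Cheng}) avoid the search by specifying the importance weights
parametrically.
\item Yu et al.~\cite{Yu} estimate causal effects without selecting the valid
ones among many proxies. They postulate a bridge function that works for all
candidate sets. Our statistic plays a similar role, but we derive its existence,
with the optimal bias, from a rank condition.
\end{itemize}
Klivans et al.~\cite{Klivans} proved query lower bounds for a different problem
with dataset shift, namely testable learning of halfspaces.

Several of our tools are borrowed. The statistical query model and the
orthogonality argument for it are due to Kearns~\cite{Kearns} and Blum et
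al.~\cite{Blum}; see also Feldman et al.~\cite{FeldmanSQ}. The upper bound uses
Maurey's sampling argument (Pisier~\cite{Pisier}) and a barrier argument in the
style of Osserman~\cite{Osserman}. Passing from a stability inequality on a convex
class to a linear estimator is a classical idea (Donoho~\cite{Donoho}). We carry
it out with the iteration of Frank and Wolfe~\cite{FW}. Kim et al.~\cite{Kim}
used a related iteration to prepare one predictor for many covariate shifts. Our
hard source distributions combine three devices from cryptography: restrictions
of random polynomials as shares (Blundo et al.~\cite{Blundo}), conditional
disclosure of secrets (Gertner et al.~\cite{Gertner}), and random linear masks
(Ozarow and Wyner~\cite{OW}).

\section{Setting}\label{se:setting}

We adopt the notation of Tasche~\cite{Tasche}. The Euclidean norm is denoted by
$|\cdot|$.

\begin{assumption}\label{as:setting}
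The source distribution $P$ and the target distribution $Q$ are probability
measures on the same space. The classes $A_1,\dots,A_\ell$, $\ell\ge2$, form a
partition of this space. The features $X=(X_1,\dots,X_d)$ take values in
arbitrary measurable spaces. We write $\cH=\sigma(X)$ and
$\cF_S=\sigma(X_j,\,j\in S)$. The vector of the source posterior probabilities is
$\eta=(P[A_i\,|\,\cH])_{i\le\ell}$.
\end{assumption}

\begin{definition}[Sparse joint shift]\label{de:SJS}
For $B\ge1$, let $\cQ(P,m,B)$ be the set of all probability measures $Q$ with a
$P$-density $\sum_i w_i\mathbf 1_{A_i}$ such that the weight vector $w$ takes
values in $[0,B]^\ell$ and is $\cF_I$-measurable for some $I$ with $|I|\le m$.
\end{definition}

By Theorem~4.1 of Tasche~\cite{Tasche}, this is $m$-SJS in the sense of Chen et
al.~\cite{Chen}, with bounded weights as in their Theorem~3. The density of $Q$
on $\cH$ is $w\cdot\eta$.

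A \emph{loss} is a random variable $L=\sum_iL_i\mathbf 1_{A_i}$ with
$\cH$-measurable $L_i$ in $[-1,1]$. The task is to estimate $E_Q[L]$ from the
target features alone. Class priors and error rates of classifiers are examples.

\begin{definition}[Rank condition]\label{de:rank}
$P$ satisfies the \emph{rank condition of order $r$ with margin $\gamma>0$} if for
all $S$ with $|S|\le r$, the smallest eigenvalue of
\[
G_S\ =\ E_P[\eta\,\eta^\top\,|\,\cF_S]
\]
is almost surely at least $\gamma$.
\end{definition}

\begin{remark}
Definition~\ref{de:rank} is related to the known conditions as follows.
\begin{itemize}
\item If the statistics in Theorem~4.7 of Tasche~\cite{Tasche} are chosen as
$\eta_1,\dots,\eta_\ell$, the matrix in that theorem is $G_S$ with rescaled
columns. Hence order $2m$ implies identifiability under $m$-SJS.
\item Let $(C_1,\dots,C_\ell)$ be a hard classifier and
$M_S=(P[C_i\cap A_j\,|\,\cF_S])_{i,j}$. The Cauchy--Schwarz inequality gives
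$|M_Sv|^2\le v^\top G_Sv$. So it suffices that the singular values of these
conditional confusion matrices are at least $\sqrt\gamma$.
\item Large orders arise when the information about the class is spread over many
features. For instance, take two equally likely classes and conditionally
independent $\pm1$-valued features with class-conditional means $\pm d^{-1/2}$.
Any $\sqrt d$ features move the log-odds by a bounded amount only. By the central
limit theorem, the condition of order $\lfloor\sqrt d\rfloor$ holds with a fixed
margin for all large $d$.\qed
\end{itemize}
\end{remark}

We measure computational effort in two ways. The first reflects that confusion
matrix methods, moment matching and likelihood iterations all see the target data
through averages.

\begin{definition}[Queries]
A \emph{query with tolerance $\tau$} is an $\cH$-measurable function $\psi$ with
$|\psi|\le1$. An admissible answer is any number within $\tau$ of $E_Q[\psi]$. A
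\emph{procedure} asks queries adaptively and then returns a number. It may be
randomised and may depend on $P$ in any way. It \emph{has error less than $e$ on
$\cQ$} if, for each $Q\in\cQ$ and all admissible answers, its output differs from
the estimand by less than $e$ with probability at least $2/3$.
\end{definition}

The second measure is the size of a randomised Boolean circuit that reads $n$
independent target feature vectors. Its error is defined analogously. The circuit
may depend on $P$ in any way, so that work on the source is free of charge. Lower
bounds for circuits need a hardness assumption.

\begin{assumption}[Sparse parities with noise are hard]\label{as:parity}
Consider independent pairs $(a,y)$ with $a$ uniform on $\FF_2^q$. In the
\emph{null case}, $y$ is an independent fair bit. In the \emph{case $J$}, where
$|J|=s$, we have $y=\sum_{c\in J}a_c+e$ for an independent bit $e$ with mean
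$\nu$. For each $\nu\in(0,1/2)$ there is $c_\nu>0$ such that for all large $s$ and
all $q\ge q_0(s,\nu)$ the following holds: No randomised circuit of size
$q^{c_\nu s}$ accepts in every case $J$ with a probability that exceeds its
acceptance probability in the null case by $1/10$.
\end{assumption}

This is the circuit form of a common hypothesis in learning theory. See Feldman et
al.~\cite{FGKP} for the role of the problem and Valiant~\cite{Valiant} for
algorithms. Only Theorem~\ref{th:circuits} uses it.

\section{Analyses of the estimation problem}\label{se:analyses}

\subsection{The computational limit}

As a benchmark, we record what a complete search achieves. The procedure combines
the idea of SEES-d with the conditional confusion matrix method.

\begin{proposition}\label{pr:search}
Let $d\ge2m$ and let $P$ satisfy the rank condition of order $2m$ with margin
$\gamma$. Then $\binom d{2m}$ non-adaptive queries with tolerance $\tau$ determine
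$E_Q[L]$ up to $3\tau/\gamma$ for all $Q\in\cQ(P,m,B)$.
\end{proposition}

\begin{proof}
For $|S|=2m$, put $\varphi_S=\eta^\top G_S^{-1}E_P[(L_i\eta_i)_i\,|\,\cF_S]$. As
$|\varphi_S|\le1/\gamma$, one query gives $E_Q[\varphi_S]$ up to $\tau/\gamma$.
Let $w$ be $\cF_I$-measurable with $|I|=m$. If $S\supset I$, conditioning on
$\cF_S$ shows $E_Q[\varphi_S]=E_P[(w\cdot\eta)\varphi_S]=E_Q[L]$. Hence there is a
set $I'$ of size $m$ such that the estimates for all $S\supset I'$ differ by at
most $2\tau/\gamma$. Choose any such $I'$ and return one of these estimates. The
claim follows because one of the sets $S$ contains $I\cup I'$.
\end{proof}

By Hoeffding's inequality, $n$ observations thus give an error of order
$\gamma^{-1}\sqrt{m\log(d)/n}$. With fewer queries the picture is quite different.

\begin{theorem}[Computational limit]\label{th:main}
Let $k,m\ge2$ be integers.
\begin{itemize}
\item[(i)] Let $P$ satisfy the rank condition of order $km$ with margin $\gamma$,
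let $0<\tau\le k^{-2}$, and let $L$ be a loss. Then one query with tolerance
$\tau$ determines $E_Q[L]$ up to $CB\,\eps(k,\tau)$ for all $Q\in\cQ(P,m,B)$. The
constant $C$ depends only on $\ell$ and $\gamma$.
\item[(ii)] Let $d\ge d_0(m)$, $k\le d^{1/(4m)}$ and $d^{-m/10}\le\tau\le1/4$.
There is a source $P$ with two classes and $d$ discrete features which satisfies
the rank condition of order $km$ with margin $1/400$ and has the following
property. No procedure for $Q[A_1]$ with at most $d^{m/10}$ queries of tolerance
$\tau$ has error less than $\eps(k,\tau)/200$ on $\cQ(P,m,3/2)$.
\item[(iii)] Let $b>0$, $m\ge m_0(k,b)$ and $d\ge d_0(m,k,b)$. There is a source
with two classes, $d$ binary features and the same rank condition, for which no
procedure for $Q[A_1]$ with at most $d^b$ queries of tolerance $d^{-b}$ has error
less than $1/(22k)$ on $\cQ(P,m,3/2)$.
\end{itemize}
\end{theorem}

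In (ii), a whole feature vector has at most $d^2$ bits. For fixed $m$ and $k$,
each feature has $O(\log d)$ bits. So the lower bound is not caused by the size of
the observations. Nor is it caused by the restriction to queries:

\begin{theorem}[Arbitrary algorithms]\label{th:circuits}
Suppose that Assumption~\ref{as:parity} holds, and fix $k\ge2$ and $b>0$. There is
$c_k>0$ such that for all large $m$ and all $d\ge d_0(m,k,b)$ the following
statements about estimating $Q[A_1]$ on $\cQ(P,m,3/2)$ are true.
\begin{itemize}
\item[(i)] For each $n\ge2$ there is a source of the kind described in
Theorem~\ref{th:main}~(ii) for which no circuit of size $d^{c_km}$ that reads $n$
observations has error less than $\eps(k,1/n)/400$.
\item[(ii)] For the source of Theorem~\ref{th:main}~(iii), no circuit of size
$d^b$ has error less than $1/(22k)$.
\end{itemize}
\end{theorem}

The lower bounds are derived in Section~\ref{se:hiding}, and
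Theorem~\ref{th:main}~(i) in Section~\ref{se:how}.

\subsection{Stability for mixtures of sparse shifts}

If the mean of one statistic is accurate for all sparse shifts, then it is also
accurate for their mixtures. A mixture may involve all $d$ features, so the known
identifiability theorems do not apply to it. The following theorem takes their
place.

Call a random vector with values in $[-1,1]^\ell$ \emph{$m$-sparse} if it is
$\cF_I$-measurable for some $I$ with $|I|\le m$. Let $\cD_m$ be the set of finite
convex combinations of $m$-sparse vectors.

\begin{theorem}[Stability]\label{th:stable}
Let $k\ge2$ and $0<\tau\le k^{-2}$, and let $P$ satisfy the rank condition of
order $km$ with margin $\gamma$. There is $C_0=C_0(\ell,\gamma)$ such that for all
$D\in\cD_m$
\[
E_P[(D\cdot\eta)^2]\le\tau\quad\Longrightarrow\quad E_P|D|\le C_0\,\eps(k,\tau).
\]
\end{theorem}

The proof is given in Appendix~\ref{se:proofs}. Averaging $k$ randomly drawn
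components of $D$ only gives the order $k^{-1/2}$. To get further, we multiply $k$
sparse functions. Such products generate an exponential family of distributions
on which the rank condition remains in force. This yields a differential
inequality for the cumulant function of the family.

As an application, let $w$ and $w'$ be the weights of two finite mixtures of
elements of $\cQ(P,m,B)$ with the same feature distribution. Taking
$D=(w-w')/(2B)$ and $\tau\to0$ shows that the total variation distance of the two
joint distributions is at most $BC_0/k$.

\subsection{Source distributions that hide the shift}\label{se:hiding}

Hiding the shifted features is not enough for a lower bound. The change of the
class prior must be hidden too, from an observer who knows $P$. To this end, we
arrange that very many sets of $m$ features each give a weak reading of the source
posterior, with uncorrelated errors. Any one of these readings can offset the
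effect of a change of the prior. The difficulty is to prevent $km$ features from
combining many readings, for that would violate the rank condition.

\begin{definition}[Hiding scheme]\label{de:hiding}
Let $q\ge s\ge1$ and $t\ge1$ be integers, $0<\delta\le1/2$ and $p\ge0$. An
\emph{$(m,r)$-hiding scheme} consists of the following finitely valued random
objects under $P$:
\begin{itemize}
\item a number $Z\in[-1,1]$ and a table $g:\FF_2^t\to\{-1,1\}$, whose mean we
denote by $\theta=2^{-t}\sum_vg(v)$;
\item independent uniform vectors $u_1,\dots,u_q\in\FF_2^t$, independent of
$(Z,g)$;
\item a feature vector $X$.
\end{itemize}
With the notation $u_J=\sum_{c\in J}u_c$, they must have these properties:
\begin{itemize}
\item[(H1)] $E_P[Z]=E_P[\theta]=0$, \ $E_P[\theta Z]\le\delta$, \ and
$P[\theta\ne\delta Z]\le p$.
\item[(H2)] $Z$ is a function of $X$. For each $J\subset\{1,\dots,q\}$ with
$|J|=s$, the variable $g_J=g(u_J)$ is a function of at most $m$ features.
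\item[(H3)] $\var_P[Z\,|\,\cF_S]\ge1/25$ whenever $|S|\le r$.
\end{itemize}
The scheme is \emph{efficient} if $2^t,q\le d$ and circuits of size $d^{O(1)}$
sample $(Z,g)$ as well as $X$ given $(Z,g,u)$.
\end{definition}

Given a scheme, add a label $Y\in\{-1,1\}$ with $E_P[Y\,|\,Z,g,u,X]=Z/2$ and put
$A_1=\{Y=1\}$. For $|J|=s$ and $\sigma\in\{-1,1\}$, define $Q_{J,\sigma}$ by the
$P$-density
\begin{equation}\label{eq:target}
1+\tfrac\sigma4\,(2\delta Y-g_J).
\end{equation}

\begin{lemma}\label{le:hiding}
For each $(m,r)$-hiding scheme the following statements hold.
\begin{itemize}
\item[(i)] $P$ satisfies the rank condition of order $r$ with margin $1/400$.
Moreover, $Q_{J,\sigma}\in\cQ(P,m,3/2)$ and
$\sigma\,(Q_{J,\sigma}[A_1]-1/2)\ge3\delta/16$.
\item[(ii)] If $p\le\tau$ and $3N<\tau^2\binom qs$, then no procedure for $Q[A_1]$
with $N$ queries of tolerance $\tau$ has error less than $3\delta/16$ on the
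family $\{Q_{J,\sigma}\}$.
\item[(iii)] Let the scheme be efficient and $p\le1/(8n)$. Suppose that a circuit
of size $\Sigma$ reads $n$ observations and has error less than $3\delta/16$ on
this family. Then a circuit of size $\Sigma\,d^{O(1)}$ solves the problem of
Assumption~\ref{as:parity} for $q$, $s$ and $\nu=1/(4t)$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{pr:schemes}
Let $k,m\ge2$. Efficient $(m,km)$-hiding schemes with $d$ features exist in the
following two situations. In both, $t=O(\log k)$ depends only on $k$.
\begin{itemize}
\item[(a)] For $d\ge d_0(m)$, $k\le d^{1/(4m)}$ and $0<p\le1/4$, with
\[
s=\lfloor m/2\rfloor,\qquad q\ge d/(4m),\qquad\delta\ge\eps(k,p)/31.
\]
Each feature has at most $d$ bits, and $O(\log d)$ bits if $m$ and $k$ are fixed.
\item[(b)] For $m\ge2^{t+1}$ and $d\ge d_0(m,k)$, with binary features and
\[
s=\lfloor(m/2)^{1/t}\rfloor-1,\qquad q\ge d^{1/(2t)},\qquad
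\delta=1/(4k),\qquad p=0.
\]
\end{itemize}
\end{proposition}

Both results are proved in Appendix~\ref{se:proofs}.

\begin{proof}[Proof of Theorem~\ref{th:main}~(ii), (iii) and of
Theorem~\ref{th:circuits}]
Take scheme (a) with $p=\tau$. Since $s\ge m/3$, we have $\binom qs>3d^{3m/10}$
for large $d$. Lemma~\ref{le:hiding}~(i) and (ii) now give
Theorem~\ref{th:main}~(ii), because $3/(16\cdot31)>1/200$.

In scheme (b), $s/t\to\infty$ as $m\to\infty$. Hence $\binom qs>3d^{3b}$ if first
$m$ and then $d$ is large. As $3\delta/16=3/(64k)>1/(22k)$, part (iii) follows.

For Theorem~\ref{th:circuits}, apply Lemma~\ref{le:hiding}~(iii). The noise rate
$\nu$ depends only on $k$, and Assumption~\ref{as:parity} gives
$\Sigma\,d^{O(1)}>q^{c_\nu s}$. For (i), use scheme (a) with $p=1/(8n)$ and note
that $\eps(k,p)\ge\eps(k,1/n)/2$. For (ii), use scheme (b).
\end{proof}

\section{How to estimate without a search?}\label{se:how}

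\subsection{One statistic for all sparse shifts}

The following theorem implies Theorem~\ref{th:main}~(i): query $D\cdot\eta$ and
multiply the answer by $2a$. The tolerance adds at most $2a\tau=2C_0\eps$ to the
error.

\begin{theorem}\label{th:statistic}
In the situation of Theorem~\ref{th:stable}, put $\eps=\eps(k,\tau)$ and
$a=C_0\eps/\tau$. For each loss $L$ there is a convex combination $D$ of $0$ and
at most $16/\tau$ many $m$-sparse vectors such that $\varphi=2a\,D\cdot\eta$
satisfies
\[
\bigl|E_Q[\varphi]-E_Q[L]\bigr|\ \le\ 2BC_0\,\eps
\qquad\text{for all}\ Q\in\cQ(P,m,B).
\]
\end{theorem}

\begin{proof}
For $D,D'\in\cD_m$ define
\begin{align*}
\mathcal L(D)&=E_P\Bigl[\sum\nolimits_iL_i\eta_iD_i\Bigr],&
\langle D,D'\rangle&=E_P[(D\cdot\eta)(D'\cdot\eta)],\\
\Psi(D)&=\mathcal L(D)-a\langle D,D\rangle,&
e_D(D')&=\mathcal L(D')-2a\langle D,D'\rangle.
\end{align*}
Apply Theorem~\ref{th:stable} to $D/\max(1,\sqrt{\langle D,D\rangle/\tau})$, which
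belongs to $\cD_m$. We obtain
$\mathcal L(D)\le E_P|D|\le C_0\eps\,(1+\langle D,D\rangle/\tau)$ and therefore
\begin{equation}\label{eq:Psi}
e_D(D)\ \le\ \Psi(D)\ \le\ C_0\eps.
\end{equation}
Start with $D=0$. As long as some $m$-sparse $D'$ has $e_D(D')>2C_0\eps$, replace
$D$ by $D+\alpha(D'-D)$ with $\alpha=\tau/8$. By \eqref{eq:Psi}, this step
increases $\Psi$ by
\[
\alpha\bigl(e_D(D')-e_D(D)\bigr)-a\alpha^2\langle D'-D,D'-D\rangle
\ \ge\ \alpha C_0\eps-4a\alpha^2\ =\ C_0\eps\,\tau/16.
\]
Since $\Psi(0)=0$, the iteration stops after at most $16/\tau$ steps. By symmetry,
we then have $|e_D(D')|\le2C_0\eps$ for all $m$-sparse $D'$. If $Q$ has the weight
vector $w$, then $w/B$ is $m$-sparse and $B\,e_D(w/B)=E_Q[L]-E_Q[\varphi]$.
\end{proof}

\begin{remark}
The iteration uses the source only. For binary features and $\tau=e^{-k}$,
evaluating $\varphi$ takes one evaluation of $\eta$ and at most $16e^k$ look-ups in
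tables with $2^m$ rows. Its mean over $\lceil e^{2k}\rceil$ target observations has
error $O(B/k)$. Apart from evaluating $\eta$, this effort does not depend on $d$.
By Theorem~\ref{th:circuits}~(ii), reducing the error by a constant factor can take
more than any fixed power of $d$, although $\eta$ is easy to evaluate for the hard
sources.\qed
\end{remark}

\begin{corollary}[Minimax rate for mixtures]\label{co:mix}
Let $k,m\ge2$ and $n\ge k^4$. Suppose that $n$ independent feature vectors are
observed from a mixture $Q$ of elements of $\cQ(P,m,B)$.
\begin{itemize}
\item[(i)] If $P$ satisfies the rank condition of order $km$ with margin $\gamma$,
then $E_Q[L]$ can be estimated with mean absolute error at most
$C(\ell,\gamma)\,B\,\eps(k,1/n)$.
\item[(ii)] For $\ell=2$, $\gamma=1/400$ and $B=3/2$, there is such a source for
which no estimator of $Q[A_1]$ has error less than $\eps(k,1/n)/400$ on these
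mixtures.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Take $\tau=n^{-1/2}$ in Theorem~\ref{th:statistic}. The bound on the bias
extends to mixtures by linearity. As $|\varphi|\le2a$, the sample mean of
$\varphi$ has standard deviation at most $2C_0\eps(k,\tau)$. Finally,
$\eps(k,\tau)\le\sqrt2\,\eps(k,1/n)$.

(ii) Take scheme (a) with $p=1/(8n)$ and $d$ so large that $\binom qs\ge16n^2$. Let
$\bar Q_\sigma$ be the average of the $Q_{J,\sigma}$ over $J$. By \eqref{eq:close}
and \eqref{eq:orth} below, its feature density is within
$p/2+\binom qs^{-1/2}/4\le1/(8n)$ of $1$ in $L^1(P)$. So the laws of the sample
under $\bar Q_1$ and $\bar Q_{-1}$ have total variation distance at most $1/8$. An
estimator with error less than $3\delta/16$ would find $\sigma$ with probability
$2/3$ in both cases. This is impossible.
\end{proof}

\subsection{Can the work on the source be avoided?}

Each step of the iteration above searches through the sets of $m$ features on the
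source. This is done once per loss and serves all later target datasets. It cannot
be dispensed with, even if the order of the rank condition is as large as $d/2$.

\begin{proposition}\label{pr:source}
Let $m\ge1$ and $d>r+m$. Consider procedures which do not know $P$ and ask a total
of $N$ queries with tolerance $\tau$ about the labelled source and the unlabelled
target. If $6N<\tau^2\binom{d-r-1}m$, none of them estimates $Q[A_1]$ with error
less than $3/32$ for all $Q\in\cQ(P,m,3/2)$ and all $P$ with binary features that
satisfy the rank condition of order $r$ with margin $3/64$.
\end{proposition}

\begin{proof}
Under $P_0$, let $X$ be uniform on $\{-1,1\}^d$, let $Z$ be the product of the last
$r+1$ features, and let $E_{P_0}[Y\,|\,X]=Z/2$. For a set $J$ of $m$ of the other
features, let $\chi_J$ be their product. Give $P_J$ the $P_0$-density
$1+Z\chi_J/2$. A set $S$ with $|S|\le r$ misses a factor of $Z$. Hence
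$\var_{P_J}[Z\,|\,\cF_S]\ge3/4$, and fact (F2) of Appendix~\ref{se:notation} gives
the margin.

The target with $P_J$-density $1+\sigma(Y-\chi_J)/4$ has the class prior
$1/2+3\sigma/32$. Its feature density with respect to $P_0$ is
$1+\chi_J(Z/2-3\sigma/16)$. For the source, and for the target with fixed $\sigma$,
the deviations of the densities from $1$ are orthogonal for different $J$ and have
norm at most $1$ in $L^2(P_0)$. So the $P_0$-mean is an admissible answer to any
given query, for both signs, for all but $2\tau^{-2}$ sets $J$. Conclude as in the
proof of Lemma~\ref{le:hiding}~(ii).
\end{proof}

\section{Conclusions}

Under SJS, the order of the rank condition plays two different roles.
Statistically, order $2m$ already gives the parametric rate. For efficient
estimation, order $r=km$ gives an error of order $m/r$ in large samples, and in
general no better. Hence conditioning on larger feature sets does help, as the
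nesting property suggests, but it does not yield an efficient consistent estimator.
In the worst case, efficient methods do no better for a single sparse shift than
arbitrary methods do for a mixture of many.

Some limitations remain. The estimator requires the source distribution to be
known, and we have not optimised the dependence of its constant on $\ell$ and
$\gamma$. The lower bounds for a known source require $r$ to be small compared with
$d$. For binary features, our lower bound for the exponent of $d$ grows only like a
small power of $m$. We do not know whether it can be made linear at the same
accuracy.

\appendix

\section{Conventions and elementary facts}\label{se:notation}

\textbf{Circuits.} The size of a circuit includes its input bits. The exponent in
$d^{O(1)}$ is an absolute constant. Random choices with rational probabilities are
simulated with fair bits, up to a total error that we keep below $1/200$.

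\textbf{Splitting.} To \emph{split} an element $x$ of a finite abelian group into
$j$ shares means to draw $j$ elements uniformly subject to their sum being $x$. Any
$j-1$ of the shares are independent and uniform, whatever $x$ is.

\textbf{(F1)} If $Z$ and $\cF_S$ are conditionally independent given $W$, and
$\var[Z\,|\,W]\ge v$, then $\var[Z\,|\,\cF_S]\ge v$. This follows from the law of
total variance.

\textbf{(F2)} If $\eta=(1/2+Z/4,\,1/2-Z/4)$, then $\det G_S=\var[Z\,|\,\cF_S]/16$
and $\operatorname{tr}G_S\le1$. So the smallest eigenvalue of $G_S$ is at least
$\var[Z\,|\,\cF_S]/16$.

\textbf{(F3)} For linear maps $R_1,\dots,R_m$ defined on a finite-dimensional space
$\cV$, the kernel of $R_1\otimes\dots\otimes R_m$ is the sum of the spaces
$\cV\otimes\dots\otimes\ker R_j\otimes\dots\otimes\cV$. To see this, extend a basis
of each $\ker R_j$ to a basis of $\cV$.

\section{Proofs}\label{se:proofs}

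In this appendix, $E$ stands for $E_P$.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:stable}}]
The constants $C_1,C_2,\dots$ depend only on $\ell$ and $\gamma$. If $k<2\ell$, the
claim follows from $|D|\le\sqrt\ell$. So let $\kappa=\lfloor k/(2\ell)\rfloor\ge1$.
Then $\kappa\ge k/(4\ell)$.

\emph{Step 1: A second moment bound.} Draw $k$ sparse components of $D$
independently, according to their coefficients. Their average $\bar D$ depends on
at most $km$ features. Hence $\gamma E|\bar D|^2\le E[(\bar D\cdot\eta)^2]$ for
each draw. At each point of the sample space, $\bar D$ has mean $D$ over the draws,
and $\bar D\cdot\eta$ has variance at most $1/k$. Averaging gives
$\gamma E|D|^2\le\tau+1/k\le2/k$. In particular,
\begin{equation}\label{eq:second}
\kappa\,E|D|^2\ \le\ 1/\gamma.
\end{equation}

\emph{Step 2: A differential inequality.} The function $\vartheta(x)=2\tanh(x/2)$
is $1$-Lipschitz and maps $[-\log3,\log3]$ onto $[-1,1]$. On the former interval,
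$|\vartheta(x)|\le|x|\le1.1\,|\vartheta(x)|$. Define
\[
U_i=\vartheta^{-1}(D_i)=\log\frac{2+D_i}{2-D_i},\qquad
W=\prod_{i=1}^\ell(1-D_i^2/4)^\kappa,\qquad f_\lambda=We^{\lambda\cdot U}.
\]
Let $E_\lambda$ be the expectation under the $P$-density $f_\lambda/E[f_\lambda]$.
For an integer vector $\lambda\in[-\kappa,\kappa]^\ell$,
\[
f_\lambda=\prod_{i=1}^\ell(1+D_i/2)^{\kappa+\lambda_i}(1-D_i/2)^{\kappa-\lambda_i}.
\]
Each of these $2\kappa\ell\le k$ factors is a convex combination of non-negative
functions of at most $m$ features. So $f_\lambda$ is a sum of non-negative
functions of at most $km$ features. Applying the rank condition to each summand
gives $E_\lambda[(v\cdot\eta)^2]\ge\gamma|v|^2$ for all $v\in\mathbb R^\ell$.

Rounding a real vector $\lambda\in[-\kappa,\kappa]^\ell$ to the nearest integer
vector changes $f_\lambda$ by a factor between $3^{-\ell/2}$ and $3^{\ell/2}$.
Therefore, for all such $\lambda$,
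\begin{equation}\label{eq:tilted}
E_\lambda[(v\cdot\eta)^2]\ \ge\ 3^{-\ell}\gamma\,|v|^2.
\end{equation}
The function $\Lambda(\lambda)=\log E[f_\lambda]$ is smooth and convex. Its
gradient is $E_\lambda U$, and its Laplacian is
$\Delta\Lambda=E_\lambda|U-E_\lambda U|^2$. Choose $v_i=\vartheta(E_\lambda U_i)$.
Then $|\nabla\Lambda|\le1.1\,|v|$, and because of $|\eta|\le1$ we have
\[
|v\cdot\eta|\ \le\ |D\cdot\eta|+|D-v|\ \le\ |D\cdot\eta|+|U-E_\lambda U|.
\]
With $\beta=3^{-\ell-1}\gamma$, inequality \eqref{eq:tilted} now gives
\begin{equation}\label{eq:diff}
\beta\,|\nabla\Lambda(\lambda)|^2\ \le\
\Delta\Lambda(\lambda)+E_\lambda[(D\cdot\eta)^2].
\end{equation}

\emph{Step 3: The last term of \eqref{eq:diff}.} We have
\begin{equation}\label{eq:W}
e^{-\kappa|D|^2/3}\ \le\ W\ \le\ e^{-\kappa|D|^2/4}.
\end{equation}
Together with $|\lambda\cdot U|\le1.1\,|\lambda||D|$, this implies
\[
-\kappa|D|^2-0.61\,|\lambda|^2/\kappa\ \le\ \log f_\lambda\ \le\
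1.21\,|\lambda|^2/\kappa.
\]
By Jensen's inequality and \eqref{eq:second}, it follows that
$f_\lambda/E[f_\lambda]\le\exp(1/\gamma+2|\lambda|^2/\kappa)$. Put
\[
\rho=\min\Bigl(\kappa,\ \sqrt{\kappa\log(1/\tau)/8}\Bigr).
\]
For $|\lambda|\le\rho$, we obtain
$E_\lambda[(D\cdot\eta)^2]\le e^{1/\gamma}\tau^{3/4}$. Since $\kappa\le\tau^{-1/2}$,
we also have $\rho^2\tau^{3/4}\le\tau^{1/4}\log(1/\tau)/8\le1$. Hence
$\Phi(z)=\Lambda(\rho z)$ satisfies
\begin{equation}\label{eq:ball}
\beta\,|\nabla\Phi|^2\ \le\ \Delta\Phi+e^{1/\gamma}\qquad\text{for}\ |z|\le1.
\end{equation}

\emph{Step 4: A barrier.} Let $M=2/\beta$ and $V(z)=-M\log(1-|z|^2)$. The function
$\Phi-V$ attains its maximum over the open unit ball at some point $z_*$. Write
$y=1/(1-|z_*|^2)$ and $G=|\nabla\Phi(z_*)|$. Then $G=|\nabla V(z_*)|=2My|z_*|$ and
$y=1+y|z_*|^2\le1+G/(2M)$. Consequently,
\[
\Delta\Phi(z_*)\ \le\ \Delta V(z_*)\ =\ 2M\ell y+G^2/M\ \le\
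2M\ell+\ell G+\beta G^2/2.
\]
By \eqref{eq:ball}, $\beta G^2/2\le2M\ell+\ell G+e^{1/\gamma}$. Thus $G\le C_1$.
Convexity and $\Phi(0)=\log E[W]\le0$ give $\Phi(z_*)\le G$. For $|z|\le1/2$, we
conclude that
\[
\Phi(z)\ \le\ \Phi(z_*)-V(z_*)+V(z)\ \le\ C_1+M\log(4/3)\ =\ C_2.
\]

\emph{Step 5: Conclusion.} Apply the last bound with $z$ equal to $\pm1/2$ times
the coordinate vectors. As $\max_i|U_i|\ge|D|/\sqrt\ell$, we obtain for
$c=1/(2\sqrt\ell)$
\[
E\bigl[We^{c\rho|D|}\bigr]\ \le\ 2\ell e^{C_2}.
\]
On the event $\{|D|\le c\rho/\kappa\}$, \eqref{eq:W} shows
$We^{c\rho|D|}\ge e^{2c\rho|D|/3}\ge2c\rho|D|/3$. On its complement,
$|D|\le\kappa|D|^2/(c\rho)$. With \eqref{eq:second}, therefore,
\[
E|D|\ \le\ \frac{3\ell e^{C_2}+1/\gamma}{c\,\rho}.
\]
The theorem follows from $1/\rho\le C_3\,\eps(k,\tau)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:hiding}}]
(i) By (H2), $\eta=(1/2+Z/4,\,1/2-Z/4)$. So (H3) and (F2) give the margin. Since
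$u_J$ is uniform, $E[g_J\,|\,Z,g]=\theta$. Hence $E[g_J]=E[Y]=0$ and
$E[g_JY]=E[\theta Z]/2\le\delta/2$. Thus \eqref{eq:target} is a probability density
with values in $[1/2,3/2]$. It depends only on $Y$ and at most $m$ features, and
\[
\sigma\bigl(Q_{J,\sigma}[A_1]-\tfrac12\bigr)\ =\
\tfrac18\bigl(2\delta-E[g_JY]\bigr)\ \ge\ \tfrac{3\delta}{16}.
\]

(ii) Under $Q_{J,\sigma}$, the tuple $(Z,g,u,X)$ has the $P$-density
$h_{J,\sigma}=1+\sigma(\delta Z-g_J)/4$. By (H1),
\begin{equation}\label{eq:close}
E|h_{J,\sigma}-\tilde h_{J,\sigma}|\le p/2,\qquad\text{where}\quad
\tilde h_{J,\sigma}=1+\sigma(\theta-g_J)/4.
\end{equation}
For $J\ne J'$, the vectors $u_J$ and $u_{J'}$ are independent, uniform and
independent of $g$. Therefore
\begin{equation}\label{eq:orth}
E[(g_J-\theta)(g_{J'}-\theta)]=0\quad\text{for}\ J\ne J',\qquad
E[(g_J-\theta)^2]\le1.
\end{equation}
Let $\psi$ be a query. By Bessel's inequality, $|E[\psi\,(g_J-\theta)]|>\tau$ for
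at most $\tau^{-2}$ sets $J$. For all other $J$ and both signs, \eqref{eq:close}
shows that $E[\psi]$ is an admissible answer under $Q_{J,\sigma}$.

Answer with $E[\psi]$ whenever this is admissible, and exactly otherwise. Fix the
internal randomness of the procedure and consider its run with the answers
$E[\psi]$. For all but $N\tau^{-2}$ sets $J$, this is the actual run under both
$Q_{J,1}$ and $Q_{J,-1}$. For one of the two signs, the output then is wrong by at
least $3\delta/16$. The failure probability, averaged over $J$ and $\sigma$, is
thus at least $\frac12\bigl(1-N\tau^{-2}/\binom qs\bigr)>\frac13$.

(iii) Let $e\in\FF_2^t$ have independent entries with mean $\nu$. For real
functions on $\FF_2^t$, define $(Rf)(v)=E[f(v+e)]$. The operator $R$ preserves
means. Its inverse is the $t$-fold tensor power of
$\frac1{1-2\nu}\left(\begin{smallmatrix}1-\nu&-\nu\\-\nu&1-\nu\end{smallmatrix}\right)$.
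So $R^{-1}$ increases the maximum norm by a factor of at most $(1-2\nu)^{-t}\le2$.
Hence
\[
\omega\ =\ 1+\tfrac\sigma4\,R^{-1}(\theta-g)
\]
is a function on $\FF_2^t$ with values in $[0,2]$ and mean $1$.

The test draws a fair sign $\sigma$ and repeats the following trial $200n$ times.
Sample $(Z,g)$. Stack $t$ fresh pairs $(a,y)$ to obtain vectors
$u_1,\dots,u_q\in\FF_2^t$ from the $a$'s and $\mathbf y\in\FF_2^t$ from the $y$'s.
With probability $\omega(\mathbf y)/2$, keep the trial and sample $X$ given
$(Z,g,u)$. Otherwise discard it.

In the null case, the probability of keeping a trial given $(Z,g,u)$ is $1/2$. So
the kept vectors $X$ have their source distribution, whatever $\sigma$ is. In the
case $J$, we have $\mathbf y=u_J+e$, and this probability is
$(R\omega)(u_J)/2=\tilde h_{J,\sigma}/2$. By \eqref{eq:close}, the law of $n$ kept
vectors then is within $np/4\le1/32$, in total variation, of the law of $n$
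observations from $Q_{J,\sigma}$.

By Markov's inequality for the waiting time, fewer than $n$ trials are kept with
probability at most $1/100$. In that event, the test tosses a coin. Otherwise it
feeds the first $n$ vectors into the estimator. It guesses $\sigma=1$ if the
estimate exceeds $1/2$ and $\sigma=-1$ if not, and accepts if the guess is right.
The acceptance probability is $1/2$ in the null case and at least
$2/3-1/32-1/100>0.62$ in every case $J$. As $n\le\Sigma$, the test has size
$\Sigma\,d^{O(1)}$.
\end{proof}

In the two constructions below, $r=km$. To make $Z$ a function of $X$, we split
each bit of a binary code of $Z$ into $r+1$ shares and append the shares as
features. Any $r$ of these features are independent of all the other objects of the
construction. They can therefore be ignored when checking (H3). We fill up with
constant features to reach exactly $d$.

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:schemes}~(a)}]
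\emph{Step 1: The table.} Let $K$ be the power of two with $4k\le K<8k$, and put
$T=2^t=8K^2$. Let $y_0$ be the smallest power of two with
\[
y_0\ \ge\ \min\bigl(K,\ 4\sqrt{K\log(1/p)}\bigr).
\]
Then $8\le y_0\le K$. Put $\delta=1/y_0$ and $\theta_1=y_0/(4K)\le1/4$. From
$y_0<8k$ and $y_0<23\sqrt{k\log(1/p)}$, we get $\delta\ge\eps(k,p)/31$.

Let $Z$ be a fair sign. Independently of $Z$, put $\theta=\delta Z$ with
probability $1-p$, and $\theta=\theta_1$ or $\theta=-\theta_1$ with probability
$p/2$ each. Draw $g$ uniformly from the tables with mean $\theta$. Such tables
exist because $T(1+\theta)/2$ is an integer. Property (H1) is clear.

We claim that for any $K$ distinct arguments $v_1,\dots,v_K$,
\begin{equation}\label{eq:entries}
\var[Z\,|\,g(v_1),\dots,g(v_K)]\ \ge\ 1/25.
\end{equation}
Fix a sequence of $K$ signs with sum $y$. By symmetry, we may assume $y\ge0$. For
independent signs with mean $\theta$, its probability would be
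\[
\lambda(\theta)=2^{-K}(1-\theta^2)^{K/2}\exp(y\artanh\theta).
\]
The entries of $g$ are drawn without replacement, and each sign occurs at least
$T/4$ times. This changes the probability by a factor between $(1-4K/T)^K\ge1/2$
and $(1-K/T)^{-K}\le2$. Up to such a factor, the probability of the sequence given
$Z=\pm1$ is
\[
M_\pm=(1-p)\,\lambda(\pm\delta)+\tfrac p2\bigl(\lambda(\theta_1)+\lambda(-\theta_1)\bigr).
\]
Clearly $M_-\le M_+$. If $y\le y_0$, then
$\lambda(\delta)/\lambda(-\delta)\le\exp(2y_0\artanh\delta)\le9$ and hence
$M_+\le9M_-$.

If $y>y_0$, then $y_0<K$. So $y_0^2\ge16K\log(1/p)\ge16K$, which implies
$\delta\le\theta_1/2$. It follows that
\[
\frac{\lambda(\theta_1)}{\lambda(\delta)}\ \ge\
\exp\bigl(-K\theta_1^2+y_0\theta_1/2\bigr)\ =\
\exp\Bigl(\frac{y_0^2}{16K}\Bigr)\ \ge\ \frac1p.
\]
Hence $\lambda(\delta)\le2M_-$ and $M_+\le3M_-$. In both cases the posterior odds
of $Z$ lie between $1/36$ and $36$. This proves \eqref{eq:entries}.

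\emph{Step 2: A set that meets small grids rarely.} Let $q$ be a prime between
$d/(4m)$ and $d/(2m)$, and identify $\{1,\dots,q\}$ with $\FF_q$. For large $d$, we
have $q>r+K$. Let $s=\lfloor m/2\rfloor$. There are polynomials
$\pi_{s+1},\dots,\pi_m$ in $s$ variables, of total degree at most $K$, such that
\[
\Gamma=\{x\in\FF_q^m:\ x_j=\pi_j(x_1,\dots,x_s)\ \text{for all}\ j>s\}
\]
has at most $K$ points in each grid $S_1\times\dots\times S_m$ with
$\sum_j|S_j|\le r$.

Indeed, choose the polynomials independently and uniformly. Their values at any
$K+1$ distinct points are independent and uniform. There are at most $(mq+1)^r$
grids, and $r\le mK/4$. So the probability of failure is at most
\[
(mq+1)^r\,r^{s(K+1)}\,(r/q)^{(m-s)(K+1)}\ \le\
\bigl((mq+1)^{1/4}\,r\,q^{-1/2}\bigr)^{m(K+1)}.
\]
Since $r\le md^{1/8}$, this is less than $1$ for $d\ge d_0(m)$. Fix such
polynomials.

\emph{Step 3: The features.} Let $\cV$ be the space of functions
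$\FF_q\times\FF_2^t\to\FF_q$ which are polynomials of degree at most $r+K$ in the
first argument. We regard the elements of $\cV^{\otimes m}$ as functions of
$x\in\FF_q^m$ and $v\in(\FF_2^t)^m$. Draw independent uniform polynomials
$\xi_{s+1},\dots,\xi_m$ on $\FF_q^m$ of degree at most $r$ in each variable, and
put
\[
f(x,v)\ =\ g(v_1+\dots+v_s)+\sum_{j>s}\xi_j(x)\,
\bigl(x_j-\pi_j(x_1,\dots,x_s)\bigr).
\]
Here the values $\pm1$ of $g$ are read in $\FF_q$. Then $f\in\cV^{\otimes m}$. Split
$f$ into $m$ shares $f_1,\dots,f_m\in\cV^{\otimes m}$. For $j\le m$ and
$c\in\FF_q$, define the feature
\[
X_{j,c}\ =\ \bigl(u_c,\ \text{the restriction of}\ f_j\ \text{to}\
\{x_j=c,\ v_j=u_c\}\bigr).
\]
There are $mq\le d/2$ such features. The dimension of $\cV^{\otimes m}$ is
$(T(r+K+1))^m=O_m(k^{3m})=O_m(d^{3/4})$. This gives the bounds on the number of
bits and shows that the scheme is efficient.

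Let $J=\{x_1,\dots,x_s\}$, and extend $(x_1,\dots,x_s)$ to a point $x\in\Gamma$. The
$m$ features $X_{j,x_j}$ determine $v=(u_{x_1},\dots,u_{x_m})$ and all the values
$f_j(x,v)$. The sum of these values is $f(x,v)=g(u_J)$. This proves (H2).

\emph{Step 4: What $r$ features reveal.} Let $|S|\le r$ and
$S_j=\{c:(j,c)\in S\}$. Condition on $u$, and put
$\hat S_j=\{(c,u_c):c\in S_j\}$.

Suppose that $f,f'\in\cV^{\otimes m}$ agree on
$\hat S_1\times\dots\times\hat S_m$. By (F3), $f'-f=n_1+\dots+n_m$, where $n_j$
vanishes whenever $(x_j,v_j)\in\hat S_j$. The map $(f_j)_j\mapsto(f_j+n_j)_j$ is a
bijection from the splittings of $f$ onto those of $f'$. It does not change the
features in $S$. So the conditional law of these features depends on $f$ only
through its values on $\hat S_1\times\dots\times\hat S_m$.

Each $S_j$ has at most $r$ elements. Hence the values of the $\xi_j$ on the grid
$S_1\times\dots\times S_m$ are independent and uniform. It follows that the values
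of $f$ at the grid points with $x\notin\Gamma$ are independent, uniform and
independent of $(Z,g)$. At the remaining points, of which there are at most $K$,
the values of $f$ are entries of $g$ at arguments determined by $u$.

Thus $Z$ and $\cF_S$ are conditionally independent given $u$ and $K$ distinct
entries of $g$ whose positions depend only on $u$. Now (H3) follows from
\eqref{eq:entries} and (F1).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:schemes}~(b)}]
\emph{Step 1: The table.} Put $K=2k$ and $\delta=1/(2K)$. Let $T=2^t$ be the
smallest power of two with $2\exp(-T\delta^2/32)\le2^{-K}/4$. Draw a fair sign
$\zeta$. Given $\zeta$, draw the entries of $g$ independently with mean
$\zeta\delta/2$, and condition on the event
$\mathcal E=\{|\theta-\zeta\delta/2|\le\delta/4\}$. By Hoeffding's inequality,
$\mathcal E$ fails with probability at most $2^{-K}/4$. Put $Z=\theta/\delta$. Then
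$\zeta Z\in[1/4,3/4]$, and (H1) holds with $p=0$.

Write $g=(-1)^{\bar g}$ with $\bar g\in\FF_2^T$. We claim that
\begin{equation}\label{eq:forms}
\var[Z\,|\,\text{any}\ K\ \text{linear forms in}\ \bar g]\ \ge\ 1/25.
\end{equation}
Let the forms span a space $\mathcal A\subset\FF_2^T$ of dimension $j\le K$. By
Fourier inversion, before conditioning on $\mathcal E$, each of their $2^j$
possible joint values has a probability of the form
$2^{-j}\sum_{\alpha\in\mathcal A}\pm(\delta/2)^{\operatorname{wt}(\alpha)}$ given
$\zeta$. Here $\operatorname{wt}$ is the Hamming weight, and the term for
$\alpha=0$ is $+1$. The space $\mathcal A$ projects bijectively onto some $j$
coordinates. Therefore
\[
\sum_{\alpha\in\mathcal A\setminus\{0\}}(\delta/2)^{\operatorname{wt}(\alpha)}
\ \le\ (1+\delta/2)^j-1\ \le\ e^{1/4}-1\ <\ 0.3.
\]
So, given either sign, the probability that the value occurs together with
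$\mathcal E$ lies between $0.45\cdot2^{-j}$ and $1.3\cdot2^{-j}$. By symmetry,
$\mathcal E$ is equally likely under both signs. Each sign thus has posterior
probability at least $1/4$. The conditional variance of $Z$ is at least
$\frac14\cdot\frac34\cdot(\frac12)^2>\frac1{25}$, which proves \eqref{eq:forms}.

\emph{Step 2: The features.} Put $q=\lfloor(d/3)^{1/t}\rfloor-1$. For
$H\subset\{1,\dots,q\}$, define
\[
c_H=\sum_{H'\subset H}\bar g(u_{H'})\ \in\ \FF_2.
\]
Given $u$, this is a linear form in $\bar g$. If $|H|>t$, the linear map
$H'\mapsto u_{H'}$ has a non-trivial kernel and takes each value an even number of
times. Then $c_H=0$. M\"obius inversion therefore gives
\begin{equation}\label{eq:moebius}
\bar g(u_J)\ =\ \sum_{H\subset J,\ |H|\le t}c_H.
\end{equation}
Let $M=\lceil m/2\rceil$, and choose the integer $e$ with $d/(6M)<2^e\le d/(3M)$.
Draw $\xi=(\xi_1,\dots,\xi_M)$ uniformly from $(\FF_2^e)^M$. With fixed vectors
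$a_H\in(\FF_2^e)^M$ to be chosen below, there are two kinds of features:
\begin{itemize}
\item the \emph{masked features} $c_H+a_H\cdot\xi$ for $|H|\le t$;
\item the \emph{keys} $y\cdot\xi_j$ for $j\le M$ and $y\in\FF_2^e$.
\end{itemize}
There are at most $d/3$ features of each kind, and the scheme is efficient.

For $|J|=s$, the sum in \eqref{eq:moebius} has at most
$(s+1)^t\le\lfloor m/2\rfloor$ terms. The sum of the corresponding masked features
differs from it by one linear form in $\xi$. This form is a sum of $M$ keys. Hence
(H2) holds.

\emph{Step 3: What $r$ features reveal.} For $|S|\le r$, let $\mathcal W_S$ be the
space of coefficient vectors $(\alpha_H)$, indexed by the masked features in $S$,
for which the form $\sum_H\alpha_Ha_H\cdot\xi$ lies in the span of the keys in $S$.
Given $(Z,g,u)$, the vector of the features in $S$ is uniform on a coset of a fixed
subspace. This coset is determined by the values $\sum_H\alpha_Hc_H$ for
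$\alpha\in\mathcal W_S$. So $Z$ and $\cF_S$ are conditionally independent given $u$
and $\dim\mathcal W_S$ linear forms in $\bar g$ whose coefficients depend only on
$u$. By \eqref{eq:forms} and (F1), it remains to achieve $\dim\mathcal W_S\le K$ for
all $S$.

Choose the $a_H$ independently and uniformly. The keys in $S$ span at most $2^r$
forms. So any given $K+1$ linearly independent coefficient vectors all belong to
$\mathcal W_S$ with probability at most $2^{(r-eM)(K+1)}$. The probability that
$\dim\mathcal W_S>K$ for some $S$ is therefore at most
\[
(d+1)^r\;2^{2r(K+1)}\,\bigl(6M/d\bigr)^{M(K+1)}.
\]
This tends to $0$ as $d\to\infty$, because $M(K+1)\ge m(2k+1)/2>r$. Hence suitable
vectors $a_H$ exist.
\end{proof}

\end{document}
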